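\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Fact}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Time in Which Soft Policy Iteration Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft policy iteration, the exact form of soft actor-critic, converges to the fixed point of soft Q-learning. Existing bounds on the time this takes are at least linear in the horizon $H=1/(1-\gamma)$, and they diverge as the temperature tends to zero. We prove that on given finite state and action sets, accuracy $\varepsilon$ is reached in $O(\log H)+\log_2\log(1/\varepsilon)$ iterations, uniformly over transitions, rewards, temperatures and initial policies. Both terms are necessary. The hidden constant is not explicit, so we also give two explicit temperature-free bounds, one of which has leading term $O(|\cS||\cA|H\log H)$. The upper bounds extend to KL and Tsallis regularization.
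\end{abstract}

\section{Preliminaries}

We work with an MDP that has finite state and action sets $\cS$ and $\cA$, a transition kernel $P$, an arbitrary reward $r:\cS\times\cA\to\R$, a discount $\gamma\in[0,1)$ and a temperature $\eta>0$. Write $n=|\cS|$, $m=|\cS||\cA|$ and $H=1/(1-\gamma)$. Vector inequalities hold entrywise.

The regularizer $\Delta$ is a continuous function on the probability simplex over $\cA$. We assume that:
\begin{itemize}
\item it takes values in $[0,L]$, where $L\ge1$;
\item it is $1$-strongly concave for $\|\cdot\|_1$;
\item it is \emph{definable}, meaning that its graph is described by a first-order formula over the reals in $+$, $\times$, $<$, $\exp$ and real constants.
\end{itemize}
The entropy $\mathcal H$ used in soft actor-critic (SAC) \citep{sac} qualifies with $L=1+\log|\cA|$.

For $V\in\R^{\cS}$ let $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$, and define
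\begin{equation}
\cT^\pi V(s)=\langle\pi(\cdot|s),Q_V(s,\cdot)\rangle+\eta\Delta(\pi(\cdot|s)),\qquad \cT V(s)=\max_\pi\cT^\pi V(s).
\end{equation}
Both operators are monotone $\gamma$-contractions. Their fixed points are $V^\pi$ and $V^\star$, and we put $Q^\pi=Q_{V^\pi}$ and $Q^\star=Q_{V^\star}$. By strong concavity a unique policy $\pi_V$ attains the maximum at every state, and it is continuous in $V$. Put $\pi^\star=\pi_{V^\star}$. For the entropy, $\pi_V$ is the softmax of $Q_V/\eta$, and $Q^\star$ is the fixed point of soft Q-learning \citep{sql}.

Soft policy iteration (SPI) starts from any policy $\pi_0$ and sets
\begin{equation}
V_k=V^{\pi_k},\qquad \pi_{k+1}=\pi_{V_k}.
\end{equation}
Its error is $E_k=\|V^\star-V_k\|_\infty$. The main theorem of \citet{ma} states that, for the entropy, the limit of SPI is $(Q^\star,\pi^\star)$. We ask how many iterations are needed to get there.

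\section{Convergence Analysis}

We first record what one step achieves. We then locate the scales at which the error can stall, bound the time spent at any one scale, and combine these into the main theorem.

\subsection{One Regularized Step}

Let $P^\pi$ be the state transition matrix of $\pi$, and let $G^\pi=\sum_{t\ge0}(\gamma P^\pi)^t$. Since $V^\pi-V=\cT^\pi V-V+\gamma P^\pi(V^\pi-V)$, every $\pi$ and $V$ satisfy
\begin{equation}\label{eq:pd}
V^\pi-V=G^\pi(\cT^\pi V-V).
\end{equation}
Define the residual, the occupancy vector and the total gain at $V$ by
\begin{equation}\label{eq:fgD}
f(V)=\cT V-V,\qquad g(V)=(G^{\pi_V})^\top\one,\qquad D(V)=\langle g(V),f(V)\rangle .
\end{equation}
Every entry of $g(V)$ lies in $[1,nH]$. By \eqref{eq:pd}, $D(V)=\langle\one,V^{\pi_V}-V\rangle$.

The first lemma collects known estimates: the linear rate of \citet{geist}, and a quadratic estimate of the kind proved by \citet{cen}, \citet{li} and \citet{liu}.

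\begin{lemma}\label{lm:step}
The following hold for every $k\ge0$.
\begin{enumerate}
\item[(a)] $V_k\le\cT V_k\le V_{k+1}\le V^\star$, $\ E_{k+1}\le\gamma E_k$, and $E_k/H\le D(V_k)\le nE_k$.
\item[(b)] $E_{k+1}\le HE_k^2/(2\eta)$ and $\max_s\|\pi_{k+1}(\cdot|s)-\pi^\star(\cdot|s)\|_1\le E_k/\eta$. For the entropy, also $\|\log\pi_{k+1}-\log\pi^\star\|_\infty\le E_k/\eta$.
\end{enumerate}
\end{lemma}

\subsection{Time Spent at One Scale}

Without regularization, the dependence on the rewards is removed by showing that bad actions are eliminated one at a time \citep{ye,hmz,scherrer}. A softmax policy never eliminates an action. The next lemma adapts that argument by tying each large error to one of the gaps
\[
c(s,a)=\max_bQ^\star(s,b)-Q^\star(s,a).
\]
At most $m-n$ of these gaps are positive.

\begin{lemma}\label{lm:gap}
If $k\ge1$ and $E_k\ge6\eta LH$, then some pair $(s,a)$ satisfies
\[
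\frac{E_k}{2H}\le c(s,a)<2E_{k-1}.
\]
\end{lemma}

It remains to bound how long the error can stay near one scale. For $R\ge1$ let
\[
B(R)=\sup_{x>0}\ \#\{k\ge0:\ x\le E_k\le Rx\}.
\]

\begin{proposition}\label{prop:window}
There is a constant $C_1$, depending only on $n$, $|\cA|$ and $\Delta$, such that for all $R\ge1$:
\begin{enumerate}
\item[(i)] $B(R)\le C_1\log(2HR)$;
\item[(ii)] $B(R)\le1+H\log R$;
\item[(iii)] $B(R)\le(1+3\log(nH))^n\log_2(2nHR)$.
\end{enumerate}
\end{proposition}

Part (i) is the central step. As $V$ moves, the total value of the greedy policy changes only through $g(V)$. Where $f(V)\ge0$, its speed is at most $D(V)$ times the speed of $\log g(V)$. Each coordinate of $\log g$ is confined to an interval of length $\log(nH)$, and along a definable curve it can reverse direction only a bounded number of times. We apply this to the curve on which the gain is smallest at each level of the value. Following such a curve is the \emph{talweg} method, which \citet{kurdyka} and \citet{dk} used to bound the length of gradient trajectories.

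\subsection{Soft Policy Iteration}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $n$, $|\cA|$ and $\Delta$, with the following property. For every kernel, reward, discount, temperature and initial policy, there is an index $k_\star$ that satisfies all three bounds
\begin{align}
k_\star&\le C\log(2H),\label{eq:b1}\\
k_\star&\le3+(m-n)\bigl(2+H\log(4H)\bigr)+H\log(17LH^2),\label{eq:b2}\\
k_\star&\le2m\,(1+3\log(nH))^n\log_2(34nLH^3),\label{eq:b3}
\end{align}
such that for all $k\ge k_\star$,
\begin{equation}\label{eq:rate}
\frac1\eta\|Q^{\pi_k}-Q^\star\|_\infty\le e^{-2^{k-k_\star}},\qquad
\max_s\|\pi_k(\cdot|s)-\pi^\star(\cdot|s)\|_1\le e^{-2^{k-k_\star}}.
\end{equation}
For the entropy, $\|\log\pi_k-\log\pi^\star\|_\infty$ obeys the same bound. Moreover, $E_k\le2He^{-k/C}E_0$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Charge each $k\ge1$ with $E_k\ge6\eta LH$ to a pair supplied by Lemma~\ref{lm:gap}. That pair has a positive gap. Fix a pair with gap $c>0$ that receives a charge. Only finitely many indices are charged, since $E_k\to0$, so let $k'$ be the last one charged to this pair. Every earlier index $k$ charged to it satisfies
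\[
c/2<E_{k'-1}\le E_k\le2Hc .
\]
The pair therefore receives at most $1+B(4H)$ charges.

At most $B(17LH^2)$ indices have $\eta/(eH)\le E_k\le6\eta LH$, because $6e<17$. Let $k_0$ be the first index with $E_{k_0}<\eta/(eH)$, and put $k_\star=k_0+1$. Counting the index $k=0$ separately gives
\begin{equation}\label{eq:count}
k_\star\le2+(m-n)\bigl(1+B(4H)\bigr)+B(17LH^2).
\end{equation}
Parts (i) and (ii) of Proposition~\ref{prop:window} turn this into \eqref{eq:b1} and \eqref{eq:b2}. For \eqref{eq:b3}, let $\bar B\ge2$ be the bound in part (iii) at $R=17LH^2$. It also bounds $B(4H)$, so \eqref{eq:count} is at most $m+1+m\bar B\le2m\bar B$.

By Lemma~\ref{lm:step}(b), the numbers $y_k=HE_k/\eta$ satisfy $y_{k+1}\le y_k^2$. Since $y_{k_0}<1/e$, for $k\ge k_\star$ we have
\[
E_k\le E_{k-1}\le\eta\, e^{-2^{k-k_\star}}.
\]
The claims on $Q^{\pi_k}$ and $\pi_k$ follow from $\|Q^{\pi_k}-Q^\star\|_\infty\le E_k$ and Lemma~\ref{lm:step}(b).

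Finally, if $E_k>0$, then $E_0,\dots,E_k$ all lie in $[E_k,E_0]$. Part (i) gives $k+1\le C_1\log(2HE_0/E_k)$, which is the last claim once $C\ge C_1$.
\end{proof}

For $\varepsilon\le1/e$, both errors in \eqref{eq:rate} are thus at most $\varepsilon$ after $C\log(2H)+\lceil\log_2\log(1/\varepsilon)\rceil$ iterations. Neither term can be improved in order.

\begin{theorem}\label{thm:lower}
Let $\Delta=\mathcal H$, $n\ge2$, $|\cA|\ge2$, $H\ge2$ and $\eta>0$. There are an MDP and an initial policy such that, for every $0<\varepsilon\le1/e$, the inequality $\|Q^{\pi_k}-Q^\star\|_\infty\le\eta\varepsilon$ implies
\[
k\ge\tfrac1{12}\log H+\log_2\log(1/\varepsilon)-6 .
\]
\end{theorem}

The two theorems determine the worst-case iteration count on any fixed state and action sets with at least two elements each. It is $\Theta(\log H)+\log_2\log(1/\varepsilon)$ for large $H$, at every temperature. Unregularized policy iteration stops within $|\cA|^n$ steps for every discount, so the growth in $H$ is caused by the regularizer.

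The closest earlier results are the local quadratic rates. \citet{cen} assume a condition on the stationary distribution of $\pi^\star$. \citet{liu} and \citet{li} remove it, and the latter also treat general strongly convex regularizers. Reaching the quadratic region by the $\gamma$-contraction costs about $H\log(HE_0/\eta)$ iterations, which is the best published guarantee we know of. Each of \eqref{eq:b1}--\eqref{eq:b3} removes its dependence on $E_0/\eta$. For fixed $\cS$ and $\cA$, \eqref{eq:b1} also replaces $H\log H$ by $\log H$. Bound \eqref{eq:b2} is the regularized counterpart of the bound $(m-n)\lceil H\log H\rceil$ that \citet{scherrer} proved for Howard's policy iteration.

We do not determine how $C$ grows with $n$ and $|\cA|$. Howard's policy iteration is the zero-temperature version of SPI and can take exponentially many steps \citep{fearnley,hdj}, so we do not expect polynomial growth. On large state spaces \eqref{eq:b2} is the useful one of the three bounds. All results concern exact evaluation and improvement.

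Theorem~\ref{thm:main} covers the KL-regularized iteration of \citet{ma} as well. For a prior $\bar\pi$ with full support,
\[
-D_{\mathrm{KL}}\bigl(p\,\|\,\bar\pi(\cdot|s)\bigr)=\mathcal H(p)+\langle p,\log\bar\pi(\cdot|s)\rangle .
\]
That iteration therefore produces the same policies and state values as entropy-regularized SPI with reward $r+\eta\log\bar\pi$. Our bounds do not depend on the reward, so they hold uniformly over priors, however small their entries. The theorem also applies directly to the Tsallis regularizer $\Delta(p)=\frac{|\cA|}2(1-\|p\|_2^2)$, with $L=|\cA|$.

\appendix

\section{Proof of Lemma~\ref{lm:step}}

For a policy $\pi$ put $\xi^\pi=V^\star-\cT^\pi V^\star\ge0$. By \eqref{eq:pd},
\begin{equation}\label{eq:xi}
0\le V^\star-V^\pi=G^\pi\xi^\pi\le H\|\xi^\pi\|_\infty\one .
\end{equation}

\paragraph{Part (a).}
Since $V_k=\cT^{\pi_k}V_k\le\cT V_k$, we have $f(V_k)\ge0$. Then \eqref{eq:pd} gives $V_{k+1}-V_k=G^{\pi_{k+1}}f(V_k)\ge f(V_k)$, that is, $V_{k+1}\ge\cT V_k$. Hence
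\[
0\le V^\star-V_{k+1}\le\cT V^\star-\cT V_k\le\gamma E_k\one .
\]
Next, $V^\star-V_k=(\cT V^\star-\cT V_k)+f(V_k)$ gives $E_k\le H\|f(V_k)\|_\infty\le HD(V_k)$. Finally, $D(V_k)=\langle\one,V_{k+1}-V_k\rangle\le nE_k$.

\paragraph{Part (b).}
Fix $s$. Write $p=\pi_{k+1}(\cdot|s)$, $p^\star=\pi^\star(\cdot|s)$, $q=Q^{\pi_k}(s,\cdot)$, $q^\star=Q^\star(s,\cdot)$ and $d=\|p-p^\star\|_1$. Note that $0\le q^\star-q\le E_k$. Strong concavity at the maximizer $p$ gives
\[
\langle p,q\rangle+\eta\Delta(p)\ge\langle p^\star,q\rangle+\eta\Delta(p^\star)+\tfrac\eta2d^2 .
\]
Therefore
\[
\xi^{\pi_{k+1}}(s)\le\langle p^\star-p,q^\star-q\rangle-\tfrac\eta2d^2\le dE_k-\tfrac\eta2d^2\le\frac{E_k^2}{2\eta},
\]
and \eqref{eq:xi} bounds $E_{k+1}$. Strong concavity at the maximizer $p^\star$ gives $\xi^{\pi_{k+1}}(s)\ge\frac\eta2d^2$. Comparing with the display yields $d\le E_k/\eta$.

For the entropy,
\[
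\eta\log\frac{p(a)}{p^\star(a)}=\bigl(V^\star(s)-\cT V_k(s)\bigr)-\bigl(q^\star(a)-q(a)\bigr),
\]
and both brackets lie in $[0,E_k]$. \qed

\section{Proof of Lemma~\ref{lm:gap}}

By \eqref{eq:xi}, some state $s$ has $\xi^{\pi_k}(s)\ge E_k/H$. Write $p=\pi_k(\cdot|s)$ and $c=c(s,\cdot)$. Since $0\le\Delta\le L$, we have $V^\star(s)\le\max_bQ^\star(s,b)+\eta L$ and $\cT^{\pi_k}V^\star(s)\ge\langle p,Q^\star(s,\cdot)\rangle$. Hence
\begin{equation}\label{eq:gap1}
E_k/H\le\langle p,c\rangle+\eta L .
\end{equation}

Let $c'(a)=\max_bQ^{\pi_{k-1}}(s,b)-Q^{\pi_{k-1}}(s,a)\ge0$. The distribution $p$ maximizes $\langle\cdot,Q^{\pi_{k-1}}(s,\cdot)\rangle+\eta\Delta$. Comparing it with a point mass on a best action gives $\langle p,c'\rangle\le\eta L$.

From $0\le Q^\star-Q^{\pi_{k-1}}\le E_{k-1}$ we get $c'\ge c-E_{k-1}$. So every action with $c(a)\ge2E_{k-1}$ has $c(a)\le2c'(a)$, and these actions together contribute at most $2\eta L$ to $\langle p,c\rangle$.

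The remaining actions include one of gap zero, because $E_{k-1}>0$. Let $\bar c<2E_{k-1}$ be the largest gap among them. Then \eqref{eq:gap1} gives $E_k/H\le\bar c+3\eta L$. The hypothesis says that $3\eta L\le E_k/(2H)$, so $\bar c\ge E_k/(2H)$. \qed

\section{Proof of Proposition~\ref{prop:window}}

Fix $x>0$ and let $W=\{k:x\le E_k\le Rx\}$. By Lemma~\ref{lm:step}(a), every $k\in W$ satisfies
\begin{equation}\label{eq:ab}
f(V_k)\ge0,\qquad \alpha\le D(V_k)\le\beta,\qquad\text{where }\alpha=x/H,\quad\beta=nRx .
\end{equation}
Note that $\beta/\alpha=nHR$.

\subsection{Part (i)}

We use one external result. The real exponential field is o-minimal \citep{wilkie}. The $C^1$ monotonicity and cell decomposition theorems, together with uniform finiteness \citep[Section~4]{vddm}, therefore give the following statement.

\begin{fact}
Let $I\subset\R^{\ell}\times\R$ and $\varphi:I\to\R^{\ell'}$ be definable. There is an integer $K$ such that, for every $\theta\in\R^\ell$, the set $I_\theta=\{t:(\theta,t)\in I\}$ is a disjoint union of at most $K$ pieces. Each piece is either a point or an open interval on which every coordinate of $\varphi(\theta,\cdot)$ is $C^1$ and monotone (possibly constant).
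\end{fact}

\paragraph{The curve of smallest gain.}
Regard $\theta=(P,r,\gamma,\eta,\alpha,\beta)$ as a parameter, and define
\[
\Phi(V)=\langle\one,V^{\pi_V}\rangle,\qquad
Z_\theta=\{V\in\R^{\cS}:\ f(V)\ge0,\ \alpha\le D(V)\le\beta\}.
\]
By \eqref{eq:fgD}, $\Phi(V)=\langle\one,V\rangle+\langle g(V),f(V)\rangle$.

The maps $f,g,D,\Phi$ are continuous in $V$, so $Z_\theta$ is closed. It is also bounded. Indeed, for $V\in Z_\theta$ the vector $V^{\pi_V}-V=G^{\pi_V}f(V)$ is nonnegative with sum at most $\beta$, and policy values are bounded for fixed $\theta$. So $Z_\theta$ is compact.

For $t\in I_\theta:=\Phi(Z_\theta)$ let
\[
\delta(t)=\min\{D(V):\ V\in Z_\theta,\ \Phi(V)=t\}\in[\alpha,\beta],
\]
and let $v(t)$ be the lexicographically smallest minimizer, which exists by compactness. Abbreviate $f(t)=f(v(t))$ and $g(t)=g(v(t))$.

These objects are built from $\Delta$ by arithmetic, matrix inversion, and maxima or minima over definable sets. Hence $(\theta,t)\mapsto(v(t),f(t),g(t),\delta(t))$ is definable, by a formula that depends only on $n$, $|\cA|$ and $\Delta$. Apply the Fact to this map. The resulting $K$ depends only on $n$, $|\cA|$ and $\Delta$.

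\paragraph{An integral bound.}
Let $J$ be one of the open intervals. Fix $t_0\in J$ and put $\pi=\pi_{v(t_0)}$. Each coordinate of
\[
t\mapsto\cT v(t)-\cT^\pi v(t)=f(t)+v(t)-\cT^\pi v(t)
\]
is $C^1$, is nonnegative, and vanishes at $t_0$. Its derivative at $t_0$ is therefore zero, which says that $f'(t_0)=-(\mathrm{Id}-\gamma P^\pi)v'(t_0)$. Since $g(t_0)^\top=\one^\top(\mathrm{Id}-\gamma P^\pi)^{-1}$, it follows that
\[
\langle g,f'\rangle=-\langle\one,v'\rangle\qquad\text{on }J.
\]
Now differentiate the identity $t=\langle\one,v(t)\rangle+\langle g(t),f(t)\rangle$. Two of the three terms cancel, leaving $1=\langle g',f\rangle$. The products $g_sf_s$ are nonnegative and sum to $\delta$, so
\[
1=\sum_s(\log g_s)'\,g_sf_s\le\delta\sum_s|(\log g_s)'| .
\]
Each $\log g_s$ is monotone on $J$ and takes values in $[0,\log(nH)]$. Dividing by $\delta$ and integrating gives
\begin{equation}\label{eq:int}
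\int_J\frac{dt}{\delta(t)}\le n\log(nH).
\end{equation}

\paragraph{Counting iterates.}
Put $t_k=\Phi(V_k)=\langle\one,V_{k+1}\rangle$, which is nondecreasing in $k$. For $k\in W$, \eqref{eq:ab} shows that $V_k\in Z_\theta$. Hence $t_k\in I_\theta$ and $\delta(t_k)\le D(V_k)$. For $j<k$ in $W$ we obtain
\begin{equation}\label{eq:sep}
t_k-t_j\ge t_k-t_{k-1}=D(V_k)\ge\delta(t_k)>0 .
\end{equation}
In particular, a piece that is a single point contains $t_k$ for at most one $k\in W$.

Let $u_1<\dots<u_N$ be values $t_k$, $k\in W$, lying in an interval piece $J$. Each $i\in\{2,\dots,N\}$ falls into one of two cases.
\begin{itemize}
\item Suppose $\delta(u_{i-1})>2\delta(u_i)$. Since $\delta$ is monotone on $J$ with values in $[\alpha,\beta]$, this happens for at most $\log_2(\beta/\alpha)$ indices $i$.
\item Otherwise, monotonicity gives $\delta\le2\delta(u_i)$ throughout $[u_{i-1},u_i]$. Then \eqref{eq:sep} gives $\int_{u_{i-1}}^{u_i}dt/\delta\ge\frac12$. By \eqref{eq:int}, this happens for at most $2n\log(nH)$ indices $i$.
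\end{itemize}
Summing over the pieces,
\[
|W|\le K\bigl(1+\log_2(nHR)+2n\log(nH)\bigr)\le C_1\log(2HR),
\]
where $C_1$ depends only on $K$ and $n$. \qed

\subsection{Part (ii)}

If $j<k$ lie in $W$, then $1/R\le E_k/E_j\le\gamma^{k-j}\le e^{-(k-j)/H}$. Hence $k-j\le H\log R$. \qed

\subsection{Part (iii)}

Call the vector $(\lfloor\log_{3/2}g_s(V_k)\rfloor)_{s\in\cS}$ the \emph{type} of $k$. Since $1\le g_s\le nH$, there are at most $(1+3\log(nH))^n$ types.

Let $j<k$ have the same type, so that $g(V_k)\le\frac32g(V_j)$. By \eqref{eq:pd},
\[
V_{k+1}-V_j=G^{\pi_{k+1}}(\cT^{\pi_{k+1}}V_j-V_j)\le G^{\pi_{k+1}}f(V_j).
\]
Sum over states, using $f(V_j)\ge0$ and the monotonicity of the iterates:
\[
D(V_j)+D(V_k)\le\langle\one,V_{k+1}-V_j\rangle\le\langle g(V_k),f(V_j)\rangle\le\tfrac32D(V_j).
\]
Thus $D(V_k)\le D(V_j)/2$. By \eqref{eq:ab}, each type occurs at most $1+\log_2(nHR)$ times in $W$. \qed

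\section{Proof of Theorem~\ref{thm:lower}}

Put $h=1/H=1-\gamma$, so that $h\le\frac12\le\gamma$. All states but one are absorbing, with reward $-\eta\log|\cA|$ for every action. Let $\pi_0$ be uniform at these states. Every iterate is then uniform there and has value $0$.

At the remaining state $s$, one action stays at $s$ and has reward $\eta\log(1-h)$. Each of the other $|\cA|-1$ actions exits to an absorbing state and has reward $\eta\log\frac{h}{|\cA|-1}$. Let $\pi_0(\cdot|s)$ be uniform on the exits.

Then $\cT0=0$, so $V^\star=0$. Write $V_k(s)=-\eta x_k$. We have $x_0=\log H$, and by Lemma~\ref{lm:step}(a) the sequence $x_k$ is nonincreasing and nonnegative. Also,
\[
\|Q^{\pi_k}-Q^\star\|_\infty=\gamma\eta x_k\ge\eta x_k/2 .
\]

Suppose that $V(s)=-\eta x$ and that $V$ vanishes elsewhere, and put $u=e^{\gamma x}$. The greedy policy exits with probability $p$, and the residual at $s$ is $\eta F(x)$, where
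\[
p=\frac{hu}{1-h+hu},\qquad F(x)=hx+\log(1-h+hu).
\]
Differentiating gives $F'=h+\gamma p=1-\gamma(1-p)$ and $F''=\gamma^2p(1-p)$. So \eqref{eq:pd} becomes the Newton step
\[
x_{k+1}=x_k-F(x_k)/F'(x_k).
\]

For $0\le x\le\log H$ we have $1\le1-h+hu\le2$. Hence $hu/2\le p\le hu$ and $1-p\ge\frac14$. Also $x\le2\gamma x\le2u$. It follows that
\[
F\le3hu,\qquad \frac{hu}4\le F'\le2he^{x},\qquad F''\ge\frac h{32}.
\]
The first two bounds give $x_{k+1}\ge x_k-12$. Since $F(0)=0$, Taylor's formula gives, for some $\zeta\in[0,x_k]$,
\[
x_{k+1}=\frac{F''(\zeta)\,x_k^2}{2F'(x_k)}\ge\frac{x_k^2e^{-x_k}}{128}.
\]

Let $k_1$ be the first index with $x_{k_1}\le13$. Then $k_1\ge(\log H-13)/12$. Moreover $x_{k_1}\ge\log2$, because either $k_1=0$ or $x_{k_1}\ge x_{k_1-1}-12>1$.

With $\kappa=e^{-13}/128$, we have $\kappa x_{k+1}\ge(\kappa x_k)^2$ for all $k\ge k_1$. Since $\kappa\log2\ge e^{-19}$, induction gives $x_{k_1+j}\ge e^{-19\cdot2^j}$. Therefore
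\[
\|Q^{\pi_{k_1+j}}-Q^\star\|_\infty\ge\eta\,e^{-20\cdot2^j}\qquad(j\ge0).
\]

Now suppose $\|Q^{\pi_k}-Q^\star\|_\infty\le\eta\varepsilon$. Then $x_k\le2\varepsilon<13$, so $k\ge k_1$, and the last display forces $20\cdot2^{k-k_1}\ge\log(1/\varepsilon)$. Hence
\[
k\ge\frac{\log H-13}{12}+\log_2\log(1/\varepsilon)-\log_220\ge\frac{\log H}{12}+\log_2\log(1/\varepsilon)-6 .
\]
This proves the theorem. \qed

\end{document}
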